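# Universal Inference on Sparse Graphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the unknown edges of a network can be predicted as well as if its distribution were known. The graph has $n$ exchangeable vertices with features in a finite set, and its edges are conditionally independent with probabilities at most $\rho_n$, where $1/n\le\rho_n\to0$. The vertices may be dependent, and the distribution may change arbitrarily with $n$. Pairs are revealed one at a time, and risks are averaged over the pairs and scaled by $\rho_n$. For a bounded number of feature values, we prove that the Bayes risk can be attained uniformly over all such distributions if and only if $\limsup n\rho_n/\log n\le e/2$. Strictly below this threshold, an average of stochastic block models attains it at a polynomial rate. For the logarithmic cost, we determine the minimax excess risk up to $o(1)$, with any number $o(n\sqrt{\rho_n})$ of feature values. No claim of computational efficiency is made.

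*Index Terms* — Graph inference, Link prediction, Bayes risk, Universal consistency, Accelerating networks, Stochastic block models, Minimax redundancy.

*AMS Classification:* 62G08, 62C20, 05C80, 94A15.

## 1 Introduction

Graph inference consists in predicting the unknown edges of a network from its known part and from data on its vertices. Biau and Bleakley [2] gave this problem a statistical formulation. In order to cover accelerating networks, whose connections multiply faster than their nodes, they let the distribution depend on the size $n$ of the graph. They proved that empirical risk minimization approaches the best rule in a Vapnik-Chervonenkis class, and left aside the comparison with the Bayes risk. Later work obtained faster rates (Papa, Bellet and Clémençon [18]) and characterized the learnable classes (Coregliano and Malliaris [4]). In all these results, the rules are functions of two feature vectors and belong to a class of restricted complexity.

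A second line of work uses the known edges to estimate the matrix of edge probabilities (Gao, Lu and Zhou [7]; Klopp, Tsybakov and Verzelen [14]). This requires a block structure or smoothness, together with degrees that tend to infinity. When degrees are bounded, even the parameters of a two-block model may be impossible to estimate (Mossel, Neeman and Sly [17]). In experiments, no individual link predictor has been found to be best on all networks (Ghasemian et al. [8]).

The present paper asks whether one rule can attain the Bayes risk with no class of candidate rules, no smoothness and no stabilization of the distribution. The benchmark knows the distribution of the graph and uses both the features and the known edges. Besides exchangeability and a finite set of features, we assume that edges are conditionally independent with probabilities at most $\rho_n$. The answer depends on how fast the network accelerates.

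- First, there is a sharp threshold. For $1/n\le\rho_n\to0$ and boundedly many feature values, a uniformly consistent rule exists exactly when the degree bound $n\rho_n$ is at most $(e/2+o(1))\log n$. It is thus the *sparser* networks that admit a universal rule.

- Second, the price of not knowing the distribution can be computed on both sides of the threshold. For the logarithmic cost and $K_n=o(n\sqrt{\rho_n})$ feature values, the normalized minimax excess risk is
$$\frac1e\Big(1-\frac{e\log(n\sqrt{\rho_n}/K_n)}{n\rho_n}\Big)_+^2+o(1).$$

Our rule averages stochastic block models, an idea due to Guimerà and Sales-Pardo [10]. Peixoto [19] observed that description length allows about $\sqrt n$ blocks in a sparse graph. Our contribution is to determine when so few blocks can stand in for an *arbitrary* matrix of edge probabilities, and how much is lost otherwise. The question is a graph analogue of the compound decision problem of Hannan and Robbins [13]. In coding terms, the second result is the minimax redundancy of the whole exchangeable family. Universal codes were previously constructed for block models [1] and for locally convergent graph sequences [6]. To our knowledge, the threshold and the formula are new.

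The proofs use the soft covering argument of Wyner [21] and Han and Verdú [11], the sequential coupling of Marton [15], and the Wasserstein continuity of entropy of Polyanskiy and Wu [20]. Treating the vertices one group at a time goes back to Goldreich, Goldwasser and Ron [9]. See Han and Niles-Weed [12] for the approximate independence of randomly permuted observations.

Section 2 sets out the model. Section 3 defines the rule and states the threshold, and Section 4 treats the logarithmic cost. Proofs are gathered in Section 5.

## 2 The problem of universal inference on graphs

Let $n\ge2$, $M=n(n-1)/2$, $K\ge1$ and $1/n\le\rho\le1/2$. Vertex $i$ carries an observed feature $X_i\in\{1,\dots,K\}$. The case $K=1$ is that of a graph without features. Let $\Theta=(\Theta_{ij})$ be an unobserved random symmetric matrix with entries in $[0,\rho]$. Given $(X,\Theta)$, the labels $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $\Theta_{ij}$, the value $1$ standing for an edge.

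We require the distribution of $(X,\Theta)$ to be invariant under relabelling of the vertices, and denote by $\mathcal P_n$ the family of all such models. It contains the family $\mathcal P_n^0$ in which
$$\Theta_{ij}=w\big((X_i,U_i),(X_j,U_j)\big)$$
for a symmetric function $w$ and independent, identically distributed $(X_i,U_i)$. These are models of the kind considered in [2], with a part $U_i$ of each vertex hidden. The family $\mathcal P_n$ also contains every deterministic matrix with entries in $[0,\rho]$, once its vertices are randomly relabelled.

The $M$ pairs are examined in an arbitrary deterministic order. In a growing network, for instance, the pairs joining a new vertex to its predecessors are examined when it arrives. Write $Y_{(t)}$ for the $t$-th label. A *reconstruction rule* $g=(g_t)$ predicts $Y_{(t)}$ from $X,Y_{(1)},\dots,Y_{(t-1)}$.

In a sparse graph, the probability of error is minimized by never predicting an edge, so the two kinds of error have to be weighted. Fix $\tau\in(0,1)$ and put
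$$\ell(g,y)=(1-\tau\rho)\mathbf 1_{\{g=0,\,y=1\}}+\tau\rho\,\mathbf 1_{\{g=1,\,y=0\}},\qquad 
\mathbf R^n(g)=\frac1{M\rho}\sum_{t=1}^M\mathbb E\,\ell(g_t,Y_{(t)}).$$
The Bayes risk $\mathbf R^n_*=\inf_g\mathbf R^n(g)$ is achieved by the rule $\mathbf 1_{\{\eta_t>\tau\rho\}}$, where
$$\eta_t=\mathbb P\{Y_{(t)}=1\mid X,Y_{(1)},\dots,Y_{(t-1)}\}.$$

We use natural logarithms and the notation
$$D=n\rho,\qquad N=n^2\rho,\qquad d=\frac De,\qquad L=\log\frac{\sqrt N}{K}.$$
The letters $c,C$ denote positive universal constants. In asymptotic statements, $\rho$, $K$ and the order of the pairs depend on $n$, subject to the following condition.

**Assumption 2.1.** As $n\to\infty$, one has $1/n\le\rho\to0$ and $L\to\infty$.

The requirement on $L$ says that the number $K^2$ of pairs of feature values is small compared with $N$. It holds automatically when $K$ is bounded.

## 3 Averaging block models

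### 3.1 Error bounds

Fix a feature vector $x$. For a symmetric matrix $\theta$, draw independent edges with probabilities $\theta_{ij}$, and then apply a uniform random permutation of the vertices among those preserving $x$. Denote by $P^x_\theta$ the resulting law.

For integers $k,r\ge1$, let $\mathcal B_{k,r}(x)$ be the set of laws $P^x_B$ with
$$B_{ij}=\beta\big((x_i,z_i),(x_j,z_j)\big),$$
where $z\in\{1,\dots,k\}^n$ and $\beta$ is symmetric with values in $\{\rho/r,2\rho/r,\dots,\rho\}$. Such a law depends on $z$ only through the sizes of the $Kk$ blocks. Hence
$$|\mathcal B_{k,r}(x)|\le(n+1)^{Kk}\,r^{K^2k^2}.\tag{3.1}$$
Define
$$Q^x=\sum_{k,r\ge1}\frac{2^{-k-r}}{|\mathcal B_{k,r}(x)|}\sum_{P\in\mathcal B_{k,r}(x)}P .$$
Let $\hat q_t$ be the conditional probability under $Q^X$ that $Y_{(t)}=1$, given the earlier labels. Our rule is
$$\hat g_t=\mathbf 1_{\{\hat q_t>\tau\rho\}}.$$

The starting point is an approximation result. Let $W(P,P')$ be the smallest expected Hamming distance over all couplings of $P$ and $P'$.

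**Lemma 3.1** *Suppose that $d\le\log n$ and $3\le r\le n$. For every $x$ and every symmetric $\theta$ with entries in $[0,\rho]$, there is a law $P\in\mathcal B_{k,r}(x)$ with*
$$\log k\le d+C\big(\sqrt{d\log r}+\log r\big)\qquad\text{and}\qquad W(P^x_\theta,P)\le14N/r .$$

The lemma approximates the random graph. The matrix $\theta$ itself need not be close to any block matrix. Since about $\sqrt N$ blocks can be afforded, one is led to the following bound.

**Theorem 3.1** *Suppose that $d\le L$. For every model in $\mathcal P_n$, every order of the pairs and every $\tau\in(0,1)$,*
$$\mathbf R^n(\hat g)-\mathbf R^n_*\le\Delta_n:=C\exp\Big(-c\,\frac{(L-d)^2}{L}\Big).$$

For example, if $K=1$ and $n\rho\le(e/2-a)\log n$ with $a>0$, the excess risk is at most $Cn^{-ca^2}$.

### 3.2 Asymptotic risk behavior

The condition $d\le L$ cannot be relaxed to first order, whatever rule is used.

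**Theorem 3.2** *Let Assumption 2.1 hold, and fix $\tau\in(0,1)$ and any sequence of orders. Then*
$$\inf_g\ \sup_{\mathcal P_n}\big(\mathbf R^n(g)-\mathbf R^n_*\big)\to0\qquad\text{if and only if}\qquad\limsup_{n\to\infty}\frac dL\le1 .$$
*When this condition holds, $\hat g$ is uniformly consistent. The same equivalence holds with $\mathcal P^0_n$ in place of $\mathcal P_n$.*

Since $L=\frac12\log n+\frac12\log D-\log K$, we deduce:

**Corollary 3.1** *Suppose that $1/n\le\rho\to0$ and $K=n^{b+o(1)}$ with $0\le b<1/2$. The Bayes risk can be attained uniformly over $\mathcal P_n$ if and only if*
$$\limsup_{n\to\infty}\frac{n\rho}{\log n}\le e\Big(\frac12-b\Big).$$

The constants can be read as follows. A label whose mean lies in $[0,\rho]$ carries at most about $\rho/e$ nats, as in the Poisson channel [5]. The edges at a vertex can therefore distinguish about $e^d$ hidden types. Together with the features, this gives a table of $(Ke^d)^2$ edge probabilities, to be learned from about $N$ edges. The two numbers are equal when $d=L$.

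**Example: missing pairs in a fixed network.** Let $x$ and $\theta$ be deterministic, with $\theta_{ij}\le\rho$. A uniform random set of $m$ pairs is observed, and a uniform random pair outside this set has to be predicted. Write $\mathbf R_m(g)=\rho^{-1}\mathbb E\,\ell$ for the risk of a possibly randomized rule. Call a rule *invariant* if the law of its prediction is unchanged when the vertices are relabelled. This covers every method that does not use the names of the vertices.

**Corollary 3.2** *Suppose that $d\le L$ and $1\le h\le m<M$. There is a randomized invariant rule $\tilde g$ such that, for all $x$ and all $\theta$ with entries in $[0,\rho]$,*
$$\mathbf R_m(\tilde g)\le\inf_{g\text{ invariant}}\mathbf R_{m-h}(g)+\frac Mh\,\Delta_n .$$

The competitor may be tuned to the true matrix, but it sees $h$ fewer pairs. Strictly below the threshold, both $h/M$ and the error term can be taken polynomially small. We do not prove the statement with $h=0$.

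## 4 Convex risk minimization

We now ask for probabilities rather than labels. A *forecaster* $q=(q_t)$ announces a probability that $Y_{(t)}=1$, given $X$ and the earlier labels. Its logarithmic risk is
$$\mathbf A^n(q)=-\frac1{M\rho}\sum_{t=1}^M\mathbb E\big\{Y_{(t)}\log q_t+(1-Y_{(t)})\log(1-q_t)\big\}.$$
Up to scaling, this is the logit cost of [2] applied to the log-odds. Its minimum $\mathbf A^n_*$ is achieved by $q_t=\eta_t$.

A forecaster defines a conditional law $Q(\cdot\mid X)$ of the graph. By the chain rule (see [16]),
$$\mathbf A^n(q)-\mathbf A^n_*=\frac1{M\rho}\,\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,Q(\cdot\mid X)\big),\tag{4.1}$$
where KL is the Kullback-Leibler divergence. In particular, the minimax excess risk does not depend on the order.

**Theorem 4.1** *Under Assumption 2.1,*
$$\inf_q\ \sup_{\mathcal P_n}\big(\mathbf A^n(q)-\mathbf A^n_*\big)=\frac1e\Big(1-\frac Ld\Big)_+^2+o(1).$$
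*The forecaster $\hat q$ achieves this value, and the same formula holds for $\mathcal P_n^0$.*

The constant forecast $\rho/e$ has excess risk at most $1/e+o(1)$. Thus, when $n\rho/\log n\to\infty$, no method improves on it asymptotically in the worst case.

The uniform bound on $\Theta$ excludes the hubs of scale free networks. Well below the threshold, a moment condition can replace it.

**Corollary 4.1** *Let $K=1$, and let $\Theta$ be exchangeable with entries in $[0,1]$. Suppose that $\mathbb E\,\Theta_{12}^p\le(D_0/n)^p$ for a fixed $p>1$, where $1\le D_0=o(\log n)$. Then the forecaster $\hat q$ built with $\rho=(\log n)/n$ satisfies*
$$\sum_{t=1}^M\mathbb E|\hat q_t-\eta_t|=o(nD_0),$$
*uniformly over such models and over the orders.*

This applies with constant $D_0$ whenever $\Theta_{ij}\le\xi_i\xi_j/n$ for independent weights with a bounded $p$-th moment. It therefore covers power-law weights of any exponent greater than $2$.

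## 5 Proofs

### 5.1 Preliminaries

Let $\nu$ be the product Bernoulli$(\rho/e)$ law on whichever index set is in use, and let kl be the divergence between Bernoulli laws. A direct expansion gives
$$\mathrm{kl}(0\|\rho/e)=\rho/e+O(\rho^2),\qquad \mathrm{kl}(\rho\|\rho/e)=\rho/e+O(\rho^2).\tag{5.1}$$
By convexity, $\kappa:=\max_{a\in[0,\rho]}\mathrm{kl}(a\|\rho/e)=\rho/e+O(\rho^2)$. Taylor's formula yields
$$\mathrm{kl}(a\|b)\ge\frac{(a-b)^2}{2\max(a,b)}.\tag{5.2}$$
A decision that differs from the Bayes decision costs an extra $|\eta_t-\tau\rho|$. Since $\eta_t,\hat q_t\le\rho$, inequality (5.2) and the Cauchy-Schwarz inequality give
$$\mathbf R^n(\hat g)-\mathbf R^n_*\le\frac1{M\rho}\sum_t\mathbb E|\eta_t-\hat q_t|\le\sqrt{2\big(\mathbf A^n(\hat q)-\mathbf A^n_*\big)}.\tag{5.3}$$

By exchangeability, $P(\cdot\mid X=x)$ is a mixture of laws $P^x_\theta$. For the upper bounds it is therefore enough, by convexity, to bound $\mathrm{KL}(P^x_\theta\|Q^x)$ for fixed $x$ and $\theta$.

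Fix an integer $r\ge3$, and set $\varepsilon=1/r$ and $\Lambda=\log(2r)$. Call a law *regular* if it is a mixture of product Bernoulli laws with parameters in $[\varepsilon\rho,\rho]$. Note that $\nu$ is regular. Write $\Phi(P)=\mathrm{KL}(P\|\nu)$.

**Proposition 5.1** *If $P$ and $P'$ are regular, then $\log(P/P')$ is $\Lambda$-Lipschitz for the Hamming distance, and*
$$\mathrm{KL}(P\|P')\le\Lambda W(P,P'),\qquad\Phi(P)-\Phi(P')\le\Lambda W(P,P').$$

**Proof of Proposition 5.1.** Changing a coordinate from $0$ to $1$ multiplies a regular law by a factor in $[\varepsilon\rho,2\rho]$. This proves the first claim. Moreover, since divergences are nonnegative,
$$\mathrm{KL}(P\|P')\le\int\log\frac P{P'}\,\mathrm d(P-P'),\qquad\Phi(P)-\Phi(P')\le\int\log\frac P\nu\,\mathrm d(P-P').$$
Both integrands are $\Lambda$-Lipschitz. ∎

Given laws $(p_u)_{u\in S}$, let $\Pi(p_u:u\in S)$ be the law of the list obtained by drawing one vector from each $p_u$ independently and shuffling the results uniformly.

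**Proposition 5.2** *Let $(p_u)_{u\in S}$ be product Bernoulli laws on at most $n$ coordinates, with parameters at most $\rho$. Suppose that, for some probability $\mu$ and some $H\ge0$,*
$$p_u\{y:p_u(y)>e^H\mu(y)\}\le\varepsilon^2\quad\text{for all }u\in S.\tag{5.4}$$
*Let $k=\lceil r^5e^H\rceil$. There is a map $\psi:S\to S$ taking at most $k$ values such that*
$$W\big(\Pi(p_u:u\in S),\,\Pi(p_{\psi(u)}:u\in S)\big)\le12\varepsilon D|S| .$$

**Proof of Proposition 5.2.** We may assume that $s=|S|>k$. Let $\bar p$ be the average of the $p_u$, and let $\sigma$ be a uniform permutation of $S$. For a probability vector $w$ on $S$ with $\max w\le2/(\varepsilon k)$, put $p_w=\sum_uw_up_{\sigma(u)}$.

Let $p^\circ_u=p_u\mathbf 1_{\{p_u\le e^H\mu\}}$. Draws without replacement are negatively correlated, so for each $y$,
$$\operatorname{Var}\Big(\sum_uw_up^\circ_{\sigma(u)}(y)\Big)\le(\max w)\,e^H\mu(y)\bar p(y)\le2\varepsilon^4\mu(y)\bar p(y).$$
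Summing the square roots over $y$ and using (5.4), we obtain
$$\mathbb E\|p_w-\bar p\|_1\le2\varepsilon^2+\sqrt2\,\varepsilon^2\le4\varepsilon^2 .$$
Let $|y|$ be the number of ones in $y$. Under each $p_u$, its second moment is at most $D+D^2\le2D^2$. A maximal coupling and the Cauchy-Schwarz inequality then give
$$\mathbb E\,W(p_w,\bar p)\le\mathbb E\sum_y|y|\,|p_w(y)-\bar p(y)|\le4\varepsilon D.\tag{5.5}$$

Now let $f:S\to S$ have fibers of size at most $2s/k$. Generate $\Pi(p_{\sigma(f(u))}:u\in S)$ by visiting $S$ in a uniform order independent of $\sigma$. Given the past, the next vector has law $p_w$, where $w$ is the image under $f$ of the uniform law on the unvisited indices. Couple this vector optimally with a vector of law $\bar p$. The latter vectors are then independent.

While at least $\varepsilon s$ indices remain, (5.5) applies, because $w$ is independent of $\sigma$. Each of the other steps costs at most $2D$. Hence
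$$\mathbb E_\sigma W\big(\Pi(p_{\sigma(f(u))}:u\in S),\,\bar p^{\otimes s}\big)\le6\varepsilon Ds .$$
Apply this first with $f$ the identity, in which case the shuffled law does not depend on $\sigma$. Apply it next with an $f$ taking $k$ values, and choose $\sigma$ for which the bound holds. The triangle inequality proves the result with $\psi=\sigma\circ f$. ∎

### 5.2 Construction of a block model

Fix $x$, $\theta$, $3\le r\le n$ and $H\ge0$, and let $k=\lceil r^5e^H\rceil$. Split the vertices into *groups* $V_1,\dots,V_r$ of size at most $\lceil n/r\rceil$. Split each group into *cells* according to the feature value. Let $\Gamma$ be the set of permutations preserving every cell. Define $P^\Gamma_A$ like $P^x_A$, but with a uniform $\gamma\in\Gamma$.

Let $A_0$ equal $\rho/e$ within groups, diagonal included, and $\max(\theta_{uv},\varepsilon\rho)$ between groups. At most $\varepsilon n^2/2$ pairs lie within groups. Therefore
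$$W(P^\Gamma_\theta,P^\Gamma_{A_0})\le\varepsilon N,\qquad\mathrm{KL}(P^\Gamma_\theta\|P^\Gamma_{A_0})\le C\varepsilon N.\tag{5.6}$$

For $j=1,\dots,r$, we modify the rows indexed by $V_j$, and symmetrically the columns. For $u\in V_j$, let $p_u$ be the product law with parameters $(A_{j-1})_{uv}$, $v\notin V_j$. Suppose that a set $T_j\subset V_j$ has been chosen so that, in each cell of $V_j$, the laws $p_u$ with $u\notin T_j$ satisfy (5.4). We proceed in two steps.

- *Erasure.* Set the rows in $T_j$ equal to $\rho/e$. Call the result $A_j'$.
- *Compression.* In each cell, replace the row of $u\notin T_j$ by that of $\psi(u)$, with $\psi$ given by Proposition 5.2. Call the result $A_j$.

Write $P_j=P^\Gamma_{A_j}$ and $P_j'=P^\Gamma_{A_j'}$. These laws are regular.

Condition on the restriction of $\gamma$ to the complement of $V_j\setminus T_j$. The rows of the vertices in $V_j\setminus T_j$, restricted to columns outside $V_j$, then form independent shuffled lists, one per cell. Couple these lists by Proposition 5.2 and keep all other edges identical. This gives
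$$W(P_j',P_j)\le12\varepsilon D|V_j|,\tag{5.7}$$
by a coupling that preserves the positions of $T_1,\dots,T_j$.

Later steps only copy columns or make them constant. Thus equal rows of an earlier group remain equal, and erased rows remain equal to $\rho/e$. It follows that $A_r$ has at most $k'=r(k+1)$ distinct rows for each feature value.

Round the entries of $A_r$ up to multiples of $\varepsilon\rho$, and call the result $B$. Then $P^x_B\in\mathcal B_{k',r}(x)$. Rounding raises the probability of an edge and divides that of a non-edge by at most $e^{2\varepsilon\rho}$. Hence
$$W(P_r,P^\Gamma_B)\le\varepsilon N,\qquad P_r\le e^{\varepsilon N}P^\Gamma_B.\tag{5.8}$$

**Proposition 5.3** *If $r^2(k+1)\le e^L$, then*
$$\mathrm{KL}(P^x_\theta\|Q^x)\le\mathrm{KL}(P_0\|P_r)+C\varepsilon\Lambda N .$$

**Proof of Proposition 5.3.** We have $r\le Kk'\le\varepsilon\sqrt N$ and $N\ge n$. By (3.1), the weight of $P^x_B$ in $Q^x$ is at least $e^{-C\varepsilon N}$. Applying a further random permutation cannot increase a divergence, so (5.8) gives
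$$\mathrm{KL}(P^x_\theta\|Q^x)\le\mathrm{KL}(P^\Gamma_\theta\|P_r)+C\varepsilon N .$$
Since $\log(P_0/P_r)$ is $\Lambda$-Lipschitz,
$$\mathrm{KL}(P^\Gamma_\theta\|P_r)\le\mathrm{KL}(P^\Gamma_\theta\|P_0)+\Lambda W(P^\Gamma_\theta,P_0)+\mathrm{KL}(P_0\|P_r).\tag{5.9}$$
We conclude by (5.6). ∎

### 5.3 Proofs of Lemma 3.1 and Theorem 3.1

Under $p_u$, the variable $\log(p_u/\nu)$ is a sum of at most $n$ independent terms. Each term is at most $1$, has mean at most $\kappa$, and has second moment at most $C\rho$. When $d\le\log n$, we have $n\kappa\le d+C$. By Bernstein's inequality [3], (5.4) therefore holds for all $u$ with $\mu=\nu$ and
$$H=d+C\big(\sqrt{d\log r}+\log r\big).\tag{5.10}$$
We may thus take every $T_j$ empty, and (5.7) gives $W(P_0,P_r)\le12\varepsilon N$. Together with (5.6) and (5.8), this proves Lemma 3.1, with $k'$ blocks per feature value.

By Propositions 5.1 and 5.3, we also have
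$$\mathrm{KL}(P^x_\theta\|Q^x)\le C\varepsilon\Lambda N\tag{5.11}$$
as soon as $C(\sqrt{d\log r}+\log r)\le L-d$, for a large enough constant $C$.

Suppose that $d\le L$, and note that $L\le\log n$. Take $r=\lfloor\exp(c_0(L-d)^2/L)\rfloor$ with $c_0$ small. If $r\ge3$, the preceding condition holds, and (4.1) yields
$$\mathbf A^n(\hat q)-\mathbf A^n_*\le C\exp\big(-c(L-d)^2/L\big).\tag{5.12}$$
If $r<3$, it suffices to bound the excess risk by a constant. The product Bernoulli$(\rho)$ law has weight at least $1/4$ in $Q^x$, so the divergence is at most $\log4+2M\rho\le CM\rho$. Thus (5.12) holds in both cases, and Theorem 3.1 follows from (5.3). ∎

### 5.4 Proof of Theorem 4.1: upper bound

We argue along subsequences. If $D$ is bounded, (5.12) gives the result. We may therefore assume that $D\to\infty$, so that $n=o(N)$.

Fix $r\ge3$ and set
$$H=L-8\log r,\qquad\lambda=H-r\Lambda\sqrt D .$$
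For large $n$, we have $H\ge0$ and $r^2(k+1)\le e^L$.

At step $j$, let $\mu_S$ be the average of the $p_u$ over a cell $S\subset V_j$. We erase the vertices whose rows are too informative:
$$T_j\cap S=\{u\in S:\mathrm{KL}(p_u\|\mu_S)>\lambda\}.$$
The function $\log(p_u/\mu_S)$ is $\Lambda$-Lipschitz. By the Efron-Stein inequality [3], its variance under $p_u$ is at most $\Lambda^2D$. Chebyshev's inequality then shows that the other vertices satisfy (5.4) with $\mu=\mu_S$. The construction of Section 5.2 applies, and it remains to bound $\mathrm{KL}(P_0\|P_r)$.

*Step 1: the cost of an erasure.* Let $t_j=|T_j|$. We claim that
$$\Phi(P_{j-1})-\Phi(P_j')\le t_j\Big(\kappa\Big(n-\sum_{i<j}t_i\Big)-\lambda\Big)+(1+\log2)|V_j|.\tag{5.13}$$
By convexity, conditioning on the set $\gamma(T_j)$ can only increase the average divergence from $\nu$. Apply the chain rule, starting with the pairs that do not meet this set. Their contribution is the same for $P_{j-1}$ and $P_j'$, and for $P_j'$ the other pairs contribute nothing. It is therefore at most $\Phi(P_j')$ plus the entropy of $\gamma(T_j)$, and this entropy is at most $|V_j|\log2$.

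For the pairs meeting $\gamma(T_j)$, condition further on $\gamma$ outside $T_j$. Pairs inside $V_j$ have law $\nu$. Each cell $S$ contributes $\Phi(\Pi)$, where $\Pi=\Pi(p_u:u\in T_j\cap S)$. With $t=|T_j\cap S|$,
$$\Pi(y_1,\dots,y_t)\le\frac{|S|^t}{t!}\prod_{i=1}^t\mu_S(y_i)\le e^{|S|}\prod_{i=1}^t\mu_S(y_i).$$
Consequently,
$$\Phi(\Pi)\le|S|+\sum_{u\in T_j\cap S}\big(\mathrm{KL}(p_u\|\nu)-\mathrm{KL}(p_u\|\mu_S)\big).$$
Columns erased earlier contribute nothing to $\mathrm{KL}(p_u\|\nu)$, and each other column contributes at most $\kappa$. This proves (5.13).

*Step 2: summation.* Let $t=\sum_jt_j$. Then
$$\sum_jt_j\Big(n-\sum_{i<j}t_i\Big)=nt-\frac{t^2}2+\frac12\sum_jt_j^2\le nt-\frac{t^2}2+\varepsilon n^2 .$$
Also, $\Phi(P_j')-\Phi(P_j)\le12\varepsilon\Lambda D|V_j|$ by (5.7) and Proposition 5.1. Summing over $j$ and maximizing over $t\ge0$, we obtain
$$\Phi(P_0)-\Phi(P_r)\le\frac{(n\kappa-\lambda)_+^2}{2\kappa}+2n+C\varepsilon\Lambda N.\tag{5.14}$$

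*Step 3: return to $P_0$.* Attach to a graph $G_j$ of law $P_j$ the set $\mathbf T_j=\gamma(T_1\cup\dots\cup T_j)$. An erasure only affects pairs meeting this set. By (5.7), we can couple $(G_{j-1},\mathbf T_{j-1})$ with $(G_j,\mathbf T_j)$ so that $\mathbf T_{j-1}\subset\mathbf T_j$ and the graphs differ, in expectation, on at most $12\varepsilon D|V_j|$ pairs not meeting $\mathbf T_j$. Glue these couplings together. Then $G_0$ and $G_r$ differ, in expectation, on at most $12\varepsilon N$ pairs not meeting $\mathbf T_r$.

For each possible value $T$ of $\mathbf T_r$, put
$$F(y,T)=\log\frac{\mathbb P\{G_r=y,\ \mathbf T_r=T\}}{\nu(y)}.$$
This function is $\Lambda$-Lipschitz in $y$. It does not depend on the pairs meeting $T$, since given $\mathbf T_r=T$ they have law $\nu$ and are independent of the rest. As the entropy of $\mathbf T_r$ is at most $n\log 2$,
$$\begin{aligned}\mathbb E\log\frac{P_r}{\nu}(G_0)&\ge\mathbb EF(G_0,\mathbf T_r)\\&\ge\mathbb EF(G_r,\mathbf T_r)-12\varepsilon\Lambda N\\&\ge\Phi(P_r)-n\log2-12\varepsilon\Lambda N .\end{aligned}$$
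Subtracting this from $\Phi(P_0)$ and using (5.14), we get
$$\mathrm{KL}(P_0\|P_r)\le\frac{(n\kappa-\lambda)_+^2}{2\kappa}+3n+C\varepsilon\Lambda N .$$

Finally, $n\kappa=d(1+o(1))$ and $\lambda=L-o(d)$. Proposition 5.3 and (4.1) give, uniformly over $\mathcal P_n$,
$$\mathbf A^n(\hat q)-\mathbf A^n_*\le\frac1e\Big(1-\frac Ld\Big)_+^2+C\,\frac{\log(2r)}r+o(1).$$
Since $r$ is arbitrary, the upper bound follows. ∎

### 5.5 Proof of Theorem 4.1: lower bound

We need only consider subsequences on which $L<d$, and hence $D\to\infty$. We put a prior on $\mathcal P^0_n$.

Let $\delta\in(0,1)$, $k=\lceil De^L\rceil$ and $k_0=\lceil D^2\rceil$. The features are independent and uniform. Independently of them and of each other, vertices are *targets* with probability $\delta$ and *landmarks* otherwise.

- A target has a hidden index $U_i$ uniform on $\{1,\dots,k\}$, and its type is $(X_i,U_i)$.
- A landmark has a hidden index uniform on $\{1,\dots,k_0\}$, and this index is its type.

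Two landmarks are joined with probability $\rho/e$. Every other unordered pair of types independently receives the edge probability $\rho$ with probability $1/e$, and the edge probability $0$ otherwise. Call this random table $\omega$. Each value of $\omega$ defines a model in $\mathcal P^0_n$.

Let $Z_0$ record which vertices are landmarks, together with their indices. Let $Z$ record in addition the indices of the targets. Their entropies satisfy
$$\mathrm{Ent}(Z_0)\le n\log(2k_0)=o(N),\qquad\mathrm{Ent}(Z)\le n\delta L+o(N).\tag{5.15}$$

**Proposition 5.4** *Partition a set of pairs into classes of sizes $m_a$. Give each class an independent edge probability, equal to $\rho$ with probability $1/e$ and to $0$ otherwise. The resulting law $P$ of the labels satisfies $\Phi(P)\le2\rho^2\sum_am_a^2$.*

**Proof of Proposition 5.4.** By independence, it suffices to treat one class of size $m$. Let $\xi,\xi'$ be independent copies of its edge probability, and put
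$$\zeta=\frac{(\xi-\rho/e)(\xi'-\rho/e)}{(\rho/e)(1-\rho/e)}.$$
Then $\mathbb E\zeta=0$ and $|\zeta|\le2\rho$. By Jensen's inequality and Hoeffding's lemma,
$$\Phi(P)\le\log\sum_y\frac{P(y)^2}{\nu(y)}=\log\mathbb E(1+\zeta)^m\le\log\mathbb Ee^{m\zeta}\le2\rho^2m^2.\qquad∎$$

We draw two consequences.

*Pairs of targets.* Given $(X,Z)$, the labels between targets are independent of the other labels. Let $P_{\rm tar}$ be their conditional law, with $\omega$ averaged out. Distinguishing equal, adjacent and disjoint pairs, and using $Kk\ge D\sqrt N$, we obtain
$$\mathbb E\,\Phi(P_{\rm tar})\le C\rho^2\Big(n^2+\frac{n^3}{Kk}+\frac{n^4}{K^2k^2}\Big)\le C\Big(\rho N+\sqrt N+\frac N{D^2}\Big)=o(N).\tag{5.16}$$

*The row of a target.* Condition on vertex $i$ being a target, and fix a set $J$ of other vertices. Let $y$ be the vector of labels between $i$ and the landmarks in $J$. Let $p_z$ be its law given $(\omega,X,Z_0)$ and $U_i=z$. Given $(X,Z_0)$, the laws $p_1,\dots,p_k$ are independent and identically distributed. Call their mean $\bar p$. Uniformly in $J$,
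$$\mathbb E\Big|\log\frac{p_{U_i}}\nu(y)-(1-\delta)|J|\frac\rho e\Big|=o(D),\qquad\mathbb E\Big(\log\frac{\bar p}\nu(y)\Big)_+=o(D).\tag{5.17}$$

For the first claim, condition on $(\omega,X,Z)$. The log-likelihood ratio has variance at most $CD$. By (5.1), its mean is $\rho/e+O(\rho^2)$ times the number of landmarks in $J$, and this number is binomial.

For the second claim, Proposition 5.4 gives $\mathbb E\,\Phi(\bar p)\le2\rho^2(n+n^2/k_0)=o(D)$. Moreover, the negative part of $\log(\bar p/\nu)$ has mean at most $1$ under $\bar p$.

Now choose $\delta=1-L/d$, and let $\bar P$ be the law of the graph given $X$, with $\omega$ averaged out. We show that
$$\mathbb E\,\Phi(\bar P)=o(N).\tag{5.18}$$
Condition on $Z_0$, and use convexity and the chain rule, taking the pairs of targets last. Pairs of landmarks contribute nothing, and pairs of targets contribute $o(N)$ by (5.16).

For the mixed pairs, condition also on $\omega$. The rows of the targets are then independent, each with a law of the form $k^{-1}\sum_zp_z$. Applying Jensen's inequality to the $p_z$ with $z\ne U_i$,
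$$\begin{aligned}\mathbb E\,\Phi\Big(\frac1k\sum_zp_z\Big)&\le\mathbb E\log\Big(\frac{p_{U_i}(y)}{k\,\nu(y)}+\frac{\bar p(y)}{\nu(y)}\Big)\\&\le\log2+\mathbb E\Big(\log\frac{p_{U_i}}\nu(y)-\log k\Big)_++\mathbb E\Big(\log\frac{\bar p}\nu(y)\Big)_+ .\end{aligned}$$
This is $o(D)$ by (5.17), because $\log k\ge L=(1-\delta)d$. Summing over the rows proves (5.18).

For any forecaster, the prior average of the divergence in (4.1) is at least the mutual information $I(\omega;Y\mid X)$. A pair contains a target with probability $2\delta-\delta^2$. Hence, by (5.1), (5.15) and (5.18),
$$\begin{aligned}I(\omega;Y\mid X)&\ge I(\omega,Z;Y\mid X)-\mathrm{Ent}(Z)\\&=\sum_{i<j}\mathbb E\,\mathrm{kl}(\Theta_{ij}\|\rho/e)-\mathbb E\,\Phi(\bar P)-\mathrm{Ent}(Z)\\&\ge\frac{nd}2(2\delta-\delta^2)-n\delta L-o(N)\\&=\frac{nd}2\,\delta^2-o(N).\end{aligned}$$
Dividing by $M\rho$ gives $\delta^2/e-o(1)$, as required. ∎

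### 5.6 Proof of Theorem 3.2

Sufficiency follows from Theorem 4.1 and (5.3). For necessity, pass to a subsequence on which $L\le(1-4\alpha)d$ for a fixed $\alpha\in(0,1/4)$. Use the prior of Section 5.5 with $\delta=\alpha$. The estimates (5.15)–(5.17) were proved for every $\delta$, so they remain available.

*Step 1: late pairs.* Let $h=\lfloor\alpha n\rfloor$. Call a pair *late* if it is among the last $h$ pairs at each of its endpoints. We claim that there are at least $(h/2)(h/2-2)$ late pairs.

Read the order backwards, and call a vertex saturated once $h$ of its pairs have been read. Stop as soon as at least $h/2$ vertices are saturated. There are then at most $h/2+2$ of them. Among the first $h$ pairs read at a saturated vertex, at least $h/2-2$ lead to unsaturated vertices. These pairs are late, and none is counted twice. The claim follows.

*Step 2: revealing the landmarks.* The smallest expected loss for a label of mean $\eta$ is
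$$\varphi(\eta)=\min(\eta,\tau\rho)-\tau\rho\,\eta,$$
which is a $1$-Lipschitz function. Let $\mathcal F_t$ be generated by $\omega$, $X$, $Z_0$ and the labels before $t$, and put $\tilde\eta_t=\mathbb P\{Y_{(t)}=1\mid\mathcal F_t\}$. The posterior $\eta_t$ of the model $\omega$ uses the same information except for $Z_0$. By the chain rule,
$$\sum_t\mathbb E\,\mathrm{kl}(\tilde\eta_t\|\eta_t)\le\mathrm{Ent}(Z_0)=o(N),$$
and so $\sum_t\mathbb E|\tilde\eta_t-\eta_t|=o(N)$ by (5.2). Thus, for any rule $g$, the prior average of $M\rho\,(\mathbf R^n(g)-\mathbf R^n_*)$ equals
$$\sum_t\mathbb E\big\{\ell(g_t,Y_{(t)})-\varphi(\tilde\eta_t)\big\}+o(N).\tag{5.19}$$
Each term in braces has a nonnegative conditional mean given $\mathcal F_t$. For a lower bound, we may keep only the late pairs and restrict to the event $E_t\in\mathcal F_t$ that both endpoints are targets. This event has probability $\alpha^2$.

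*Step 3: when the table is known.* Consider a late pair, condition on $E_t$, and let $i$ be an endpoint. Apply (5.17) to the set $J$ of vertices whose pair with $i$ precedes $t$, so that $|J|\ge n-1-h$. With probability $1-o(1)$, the true index $z=U_i$ satisfies
$$\log\frac{p_z}\nu(y)>(1-3\alpha)d .$$
Given $(X,Z_0,U_i,y)$, Markov's inequality shows that some false index satisfies this with probability at most $k\,e^{-(1-3\alpha)d}\,\bar p(y)/\nu(y)$. This bound tends to $0$ in probability, by (5.17) and because $\log k\le(1-4\alpha)d+o(D)$.

Both hidden indices, and hence the edge probability of the pair, can therefore be recovered from $\mathcal F_t$ with probability $1-o(1)$. This edge probability equals $\rho$ with probability $1/e$, and $0$ otherwise. A failure of recovery costs at most $\rho$ in conditional mean. Hence, uniformly over late pairs,
$$\mathbb E\{\varphi(\tilde\eta_t)\mathbf 1_{E_t}\}\le\alpha^2\big(\tau/e+o(1)\big)\rho .$$

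*Step 4: when the table is unknown.* On $E_t$, let $\bar\eta_t$ be the conditional probability of an edge given $X$, $Z$ and the earlier labels. By (5.16), the chain rule and (5.2),
$$\sum_t\mathbb E\{|\bar\eta_t-\rho/e|\,\mathbf 1_{E_t}\}=o(N).$$
The rule $g$ uses no more information than $\bar\eta_t$. On average over the late pairs, we thus have
$$\mathbb E\{\ell(g_t,Y_{(t)})\mathbf 1_{E_t}\}\ge\alpha^2\big(\min(\tau,1/e)-o(1)\big)\rho .$$

Inserting Steps 1, 3 and 4 into (5.19), we find that every rule has a prior average excess risk of at least
$$\frac{\alpha^4}2\Big(\min\Big(\tau,\frac1e\Big)-\frac\tau e\Big)-o(1).$$
The constant is positive for every $\tau\in(0,1)$. ∎

### 5.7 Proofs of Corollaries 3.2 and 4.1

**Proof of Corollary 3.2.** Relabel $(x,\theta)$ uniformly at random. This gives a model in $\mathcal P_n$ and leaves the risk of every invariant rule unchanged. Let $b_s$ be the Bayes risk of this model with $s$ random observed pairs. The sequence $(b_s)$ is nonincreasing, and $b_{m-h}\le\mathbf R_{m-h}(g)$ for every invariant $g$.

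Let $b_s+a_s$ be the risk obtained by thresholding the conditional probability under $Q^X$, so that $a_s\ge0$. Averaging Theorem 3.1 over all orders gives $\sum_{s<M}a_s\le M\Delta_n$.

The rule $\tilde g$ draws $s$ uniformly from $\{m-h+1,\dots,m\}$, keeps a uniform subset of $s$ observed pairs, and thresholds. It is invariant, and its risk is at most $b_{m-h}+M\Delta_n/h$. ∎

**Proof of Corollary 4.1.** Put $T=(\log n)/D_0\to\infty$ and $r=\lceil T^2\rceil$. Run the construction with $H$ as in (5.10) and no erasure, defining $A_0$ from the entries $\min(\theta_{ij},\rho)$. Here $d=(\log n)/e$, $L\ge\frac12\log n$ and $\log r=O(\log\log n)$. The condition for (5.11) therefore holds for large $n$.

The only change is in (5.9). A pair with $\theta_{ij}>\rho$ adds at most
$$\theta_{ij}\big(\log(e\theta_{ij}/\rho)+\Lambda\big)\le C_p\Lambda\,\rho^{1-p}\theta_{ij}^p ,$$
where $C_p$ depends only on $p$. Averaging over $\Theta$ and using $N=TnD_0$, we obtain
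$$\sum_t\mathbb E\,\mathrm{kl}(\eta_t\|\hat q_t)\le C_p\Lambda\,nD_0\,(T^{-1}+T^{1-p})=o(nD_0).$$
Let $\Sigma=\sum_t\mathbb E|\hat q_t-\eta_t|$. Since $\sum_t\mathbb E\eta_t\le nD_0$, inequality (5.2) and the Cauchy-Schwarz inequality give $\Sigma^2\le o(nD_0)\,(nD_0+\Sigma)$. Hence $\Sigma=o(nD_0)$. ∎
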